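# A Converse Exact Penalty Result for Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The tailored penalty function of a mathematical program with vanishing constraints (MPVC) is exact under the generalized Mangasarian-Fromovitz constraint qualification (GMFCQ) and under several weaker conditions. We prove a converse for all constraints $F(x)\in\Lambda$ with $F$ continuously differentiable and $\Lambda$ closed. The penalty function is exact at a feasible point for every smooth objective minimized there if and only if $\Lambda$ can be enlarged so that the GMFCQ holds and the feasible set does not change near that point. The enlarged set is given by a formula in $\Lambda$, the Jacobian at the point and two numbers. For an MPVC it is a finite union of polyhedra. Thus every smooth system with a local error bound is locally equivalent to a metrically regular one with the same constraint functions. For ordinary nonlinear programs, additional variables give regular reformulations in standard form: with complementarity constraints under a local error bound, and with vanishing constraints under pseudonormality.

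**Keywords:** Mathematical programs with vanishing constraints, Exact penalty, Constraint qualification, Error bound, Metric regularity

## 1. Introduction

This paper concerns the *mathematical program with vanishing constraints*

$$\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & g_i(x)\le0,\quad i=1,\dots,p;\qquad h_j(x)=0,\quad j=1,\dots,l;\\ & H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,m,\end{aligned}\tag{1.1}$$

whose data are continuously differentiable functions on $R^n$. Such problems arise in truss design, motion planning and mixed-integer optimal control, see [2, 3]. Put $C=\{(a,b):b\ge0,\ ab\le0\}$. Then (1.1) takes the form

$$\min\ f(x)\quad\text{s.t.}\quad F(x)\in\Lambda,\tag{1.2}$$

with $F=(g,h,(G_i,H_i)_i)$ and $\Lambda=(-\infty,0]^p\times\{0\}^l\times C^m$. We write $X$ for the feasible set. Hoheisel, Kanzow and Outrata [1] introduced the tailored penalty function

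$$P_\alpha(x)=f(x)+\alpha\,\mathrm{dist}_\Lambda(F(x)).$$

It is *exact* at a local minimizer $x^*$ if $x^*$ minimizes $P_\alpha$ locally for all large $\alpha$.

Exactness was proved in [1] under the MPVC-MFCQ. Following [4, 5], Hu, Zhang, Chen and Tang [2] introduced the weaker MPVC-generalized MFCQ and obtained exactness under the still weaker MPVC-generalized pseudonormality. Quasinormality [6, 7] and directional versions of these conditions [8, 9] are also sufficient. All of them imply a local error bound.

There is a basic difference between the GMFCQ and the conditions below it. The GMFCQ is equivalent to metric regularity [10, Example 9.44], so it survives small perturbations of the data. Under pseudonormality, an arbitrarily small perturbation may leave no feasible point. This raises a question. Do the weaker conditions admit new feasible sets, or only degenerate descriptions of regular ones?

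We show that the second alternative holds, all the way down to exactness itself. Let $F$ be continuously differentiable and $\Lambda$ closed. Theorem 3.1 states that $P_\alpha$ is exact at $x^*$ for every smooth objective minimized there if and only if $F(x)\in\Lambda$ is equivalent near $x^*$ to a constraint $F(x)\in\Lambda'$ that satisfies the GMFCQ, where $\Lambda'\supset\Lambda$. The set $\Lambda'$ is built from $\Lambda$, $F'(x^*)$ and two numbers, without reference to $X$. This also gives a necessary and sufficient condition of the same kind as pseudonormality, which involves only the Jacobian at $x^*$ and the nearby values of $F$.

The reformulated feasible set is locally Lipschitz stable under $C^1$-small perturbations, with a constant that does not depend on the dimension (Theorem 3.2). If $X$ is compact and $\Lambda$ is a finite union of polyhedra, one reformulation serves all feasible points (Theorem 3.3). In Section 4 we show that an ordinary nonlinear program becomes, with additional variables, a program with complementarity constraints satisfying the GMFCQ whenever it has a local error bound. If it is pseudonormal, it becomes an MPVC satisfying the MPVC-generalized MFCQ of [2]. So vanishing constraints can remove degeneracy as well as cause it.

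The closest earlier results that we know restore the MFCQ under much stronger assumptions. Lu [11] did so under the constant rank condition, and facial reduction [12] treats convex programs. Under pseudonormality alone the MFCQ cannot be restored (Example 2). Relaxation methods [13, 14] also enlarge $\Lambda$, but they change the feasible set. The elastic mode [15] changes both the feasible set and the objective. Error bounds have known characterizations by slopes [16], see also [17] for smooth inequalities. These test a given system and do not produce a regular one.

Our reformulations are structural results, and no bound on their size is claimed. The set $\Lambda'$ need not be a product of copies of $C$, and Example 3 shows that this cannot be avoided.

## 2. Some Constraint Qualifications and an Enlarged Constraint Set

In Sections 2 and 3, $F:R^n\to R^q$ is continuously differentiable, $\Lambda\subset R^q$ is any closed set, $x^*\in X=F^{-1}(\Lambda)$, and

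$$A=F'(x^*),\qquad r(z)=\mathrm{dist}_\Lambda(z).$$

As in [2], distances and closed balls $B(x,\delta)$ refer to the $l_1$-norm $\|\cdot\|$. Matrices carry the induced norm. A set is *polyhedral* if it is a finite union of convex polyhedra. The limiting normal cone is denoted by $N_\Lambda$, see [10].

**Definition 2.1** *The GMFCQ holds at $x^*$ if there is no nonzero $\lambda\in N_\Lambda(F(x^*))$ with $A^T\lambda=0$.*

For (1.1) this is the MPVC-generalized MFCQ of [2]. In particular, if $G_i(x^*)=H_i(x^*)=0$, then the pair $(G_i,H_i)$ carries a multiplier $(\nu_i,-\gamma_i)$ with $\nu_i\ge0$ and $\gamma_i\nu_i=0$.

**Definition 2.2** *A local error bound with constant $\kappa>0$ holds at $x^*$ if $\mathrm{dist}_X(x)\le\kappa\,r(F(x))$ for all $x$ near $x^*$.*

The GMFCQ implies a local error bound [10, Example 9.44]. We now define the enlargement of $\Lambda$.

**Definition 2.3** *For $\varepsilon,\tau>0$ let*

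$$u(z)=\min_{d\in R^n}\{r(z+Ad)+\varepsilon\|d\|\},\qquad E=\{z:u(z)=r(z)\le\tau\},$$

$$b(z)=\sup_{z'\in E,\ d\in R^n}\Big\{r(z')-3\|z+Ad-z'\|-\frac\varepsilon2\|d\|\Big\},$$

*and put $\Lambda_{\varepsilon,\tau}=\{z:u(z)\le b(z)\}$.*

The set $E$ consists of the points, in the sense of Ekeland's principle, at which no linearized step reduces the violation at a rate above $\varepsilon$. These points obstruct regularity, so we declare them feasible. The function $b$ is modelled on McShane's extension formula [18]. It surrounds $E$ with enough further points to prevent new obstructions.

**Lemma 2.1** *For all $\varepsilon,\tau>0$, the set $\Lambda'=\Lambda_{\varepsilon,\tau}$ has the following properties.*

*(i) $\Lambda'$ is closed and $\Lambda\subset E\subset\Lambda'$. If $\Lambda$ is polyhedral or semialgebraic, then so is $\Lambda'$.*

*(ii) For every $z$ with $r(z)\le\tau$ there is $d$ such that*

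$$z+Ad\in\Lambda',\qquad\|d\|\le\frac8\varepsilon\,\mathrm{dist}_{\Lambda'}(z).\tag{2.1}$$

*(iii) If $z\in\Lambda'$ and $\|z-F(x^*)\|<\tau$, then*

$$\|\lambda\|_\infty\le\frac8\varepsilon\|A^T\lambda\|_\infty\quad\text{for all }\lambda\in N_{\Lambda'}(z).\tag{2.2}$$

*In particular, the constraint $F(x)\in\Lambda'$ satisfies the GMFCQ at $x^*$.*

**Proof.** (i) The minimum defining $u$ is attained, $0\le u\le r$, and $u$ vanishes exactly on $\Lambda$. Hence $\Lambda\subset E$, and $b$ is finite with $b\le\tau$. Taking $z'=z$ and $d=0$ gives $b\ge u$ on $E$, so $E\subset\Lambda'$.

The function $u$ is 1-Lipschitz and $b$ is 3-Lipschitz. Thus $\Delta=u-b$ is 4-Lipschitz and $\Lambda'$ is closed.

If $\Lambda$ is polyhedral, then $\Lambda'$ is defined by a first-order formula in linear inequalities. By Fourier-Motzkin elimination it is a finite union of sets given by strict and non-strict linear inequalities. Being closed, it is polyhedral. The semialgebraic case follows from the Tarski-Seidenberg theorem.

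(ii) We may assume $z\notin\Lambda'$. Let $d_0$ attain the minimum in $u(z)$, and put $z_0=z+Ad_0$. Since

$$r(z_0)+\varepsilon\|d_0\|=u(z)\le u(z_0)+\varepsilon\|d_0\|,$$

we have $u(z_0)=r(z_0)\le u(z)\le\tau$. So $z_0\in E\subset\Lambda'$, and $d_0\ne0$. For $t\in[0,1]$,

$$u(z+tAd_0)\le r(z_0)+\varepsilon(1-t)\|d_0\|=u(z)-\varepsilon t\|d_0\|.$$

Replacing $d$ by $d-td_0$ in the definition of $b$ gives $b(z+tAd_0)\ge b(z)-\frac\varepsilon2t\|d_0\|$. Therefore

$$\Delta(z+tAd_0)\le\Delta(z)-\frac\varepsilon2t\|d_0\|.$$

Take $t=\min\{1,\,2\Delta(z)/(\varepsilon\|d_0\|)\}$ and $d=td_0$. In both cases $z+Ad\in\Lambda'$. Moreover $\|d\|\le2\Delta(z)/\varepsilon$ and $\Delta(z)\le4\,\mathrm{dist}_{\Lambda'}(z)$.

(iii) Let $\lambda$ be a regular normal to $\Lambda'$ at $z$, and let $\|w\|=1$. For small $t>0$, part (ii) gives $d_t$ with $z+tw+Ad_t\in\Lambda'$ and $\|d_t\|\le8t/\varepsilon$. Then $\langle\lambda,tw+Ad_t\rangle\le o(t)$, so $\langle\lambda,w\rangle\le\frac8\varepsilon\|A^T\lambda\|_\infty$. This is (2.2) for regular normals, and it passes to limits. ■

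## 3. A Converse Exact Penalty Result for MPVC

Lemma 2.1 needs no assumption. The role of the error bound is to keep the values of $F$ away from the added points.

**Lemma 3.1** *Let $0<\varepsilon\le1/(3\kappa)$ and $0<\tau\le\varepsilon\delta/4$. Suppose that*

$$\mathrm{dist}_X(x)\le\kappa\,r(F(x))\ \text{ on }B(x^*,\delta),\qquad\|F'(x)-A\|\le\frac\varepsilon6\ \text{ on }B(x^*,2\delta).$$

*Then every $x\in B(x^*,\delta/2)$ with $F(x)\in\Lambda_{\varepsilon,\tau}$ belongs to $X$.*

**Proof.** We first show that

$$r(z')\le3\|z'-F(\xi)\|\quad\text{for all }z'\in E,\ \xi\in B(x^*,\delta).\tag{3.1}$$

Put $\omega=\|z'-F(\xi)\|$, and let $\xi+e$ be a point of $X$ nearest to $\xi$. This point lies in $B(x^*,2\delta)$, and

$$\|e\|\le\kappa\,r(F(\xi))\le\kappa(r(z')+\omega).$$

Since $z'\in E$ and $F(\xi+e)\in\Lambda$,

$$\begin{aligned}r(z')=u(z')&\le\|z'+Ae-F(\xi+e)\|+\varepsilon\|e\|\\&\le\omega+\frac76\varepsilon\|e\|\le\omega+\frac12(r(z')+\omega).\end{aligned}$$

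This proves (3.1).

Now let $x\in B(x^*,\delta/2)$, $z'\in E$ and $d\in R^n$. If $\|d\|\le\delta/2$, then (3.1) with $\xi=x+d$ gives

$$r(z')\le3\|F(x)+Ad-z'\|+\frac\varepsilon2\|d\|.$$

If $\|d\|>\delta/2$, the same inequality holds because $r(z')\le\tau\le\frac\varepsilon2\|d\|$. Hence $b(F(x))\le0$. So $F(x)\in\Lambda_{\varepsilon,\tau}$ forces $u(F(x))=0$, that is, $F(x)\in\Lambda$. ■

We can now prove the main result. The equivalence of its first two statements is folklore and is included for completeness.

**Theorem 3.1** *Let $F$ be continuously differentiable, $\Lambda$ closed and $x^*\in X$. The following statements are equivalent.*

*(i) $P_\alpha$ is exact at $x^*$ for every continuously differentiable $f$ that has a local minimum over $X$ at $x^*$.*

*(ii) A local error bound holds at $x^*$.*

*(iii) For some $\varepsilon,\tau>0$, there is no sequence $x^k\to x^*$ with $F(x^k)\in\Lambda_{\varepsilon,\tau}\setminus\Lambda$ for all $k$.*

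*(iv) There is a closed set $\Lambda'\supset\Lambda$ such that $F^{-1}(\Lambda')$ coincides with $X$ near $x^*$ and the constraint $F(x)\in\Lambda'$ satisfies the GMFCQ at $x^*$.*

*If (ii) holds with constant $\kappa$, one may take $\varepsilon=1/(3\kappa)$, any sufficiently small $\tau$, and $\Lambda'=\Lambda_{\varepsilon,\tau}$. For the MPVC (1.1), this set is polyhedral.*

**Proof.** Lemma 3.1 gives (ii)⇒(iii) with the stated parameters. Lemma 2.1 gives (iii)⇒(iv) and the last assertion.

(iv)⇒(ii). The GMFCQ yields a local error bound for $F(x)\in\Lambda'$. Near $x^*$, the distance to $F^{-1}(\Lambda')$ equals $\mathrm{dist}_X$. Also $\mathrm{dist}_{\Lambda'}\le r$. Hence (ii) holds.

(ii)⇒(i). Let $L$ be a local Lipschitz constant of $f$. For $x$ near $x^*$, comparison with a nearest feasible point gives $f(x)\ge f(x^*)-L\kappa\,r(F(x))$.

(i)⇒(ii). Suppose that (ii) fails. Then there are $x^k\to x^*$ with

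$$\delta_k:=\mathrm{dist}_X(x^k)>k^2\,r(F(x^k)).$$

Passing to a subsequence, we may assume $\|x^{k+1}-x^*\|<\delta_k/4$. The balls $B(x^k,\delta_k/2)$ are then disjoint from each other and from $X$. Choose a smooth function $\chi$ supported in $B(0,1/2)$ with $\chi(0)=1$, and put

$$f(x)=-\sum_k\frac{\delta_k}{k}\,\chi\Big(\frac{x-x^k}{\delta_k}\Big).$$

The terms have disjoint supports and tend to zero in the $C^1$-norm, so $f$ is continuously differentiable. It vanishes on $X$. For each $\alpha>0$ and all large $k$,

$$P_\alpha(x^k)\le-\frac{\delta_k}k+\frac{\alpha\delta_k}{k^2}<0=P_\alpha(x^*).$$

This contradicts (i). ■

**Remark 3.1** *The theorem applies under every condition in [2, 6-9] that implies a local error bound. Since $\Lambda$ is an arbitrary closed set, it also covers complementarity, cardinality and semidefinite constraints.*

Suppose next that only an approximation $\tilde F$ of $F$ is available. The system $\tilde F(x)\in\Lambda$ may be infeasible. The system $\tilde F(x)\in\Lambda'$ recovers $X$ to the order of the error, although $\Lambda'$ does not depend on the size of that error.

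**Theorem 3.2** *Let a local error bound with constant $\kappa$ hold at $x^*$, and let $\Lambda'=\Lambda_{\varepsilon,\tau}$ be as in Lemma 3.1 with $\varepsilon=1/(3\kappa)$. There are $\delta_0,\theta_0>0$ with the following property. Let $\tilde F$ be continuously differentiable, with*

$$\|\tilde F-F\|\le\theta\le\theta_0,\qquad\|\tilde F'-F'\|\le\frac1{96\kappa}\qquad\text{on }B(x^*,\delta_0),$$

*and put $\tilde X=\tilde F^{-1}(\Lambda')$.*

*(i) Each point of $X\cap B(x^*,\delta_0/2)$ is within $48\kappa\theta$ of $\tilde X$. Each point of $\tilde X\cap B(x^*,\delta_0/2)$ is within $48\kappa\theta$ of $X$.*

*(ii) If $f$ is $L$-Lipschitz on $B(x^*,\delta_0)$ and $\alpha>48\kappa L$, then every local minimizer of $f+\alpha\,\mathrm{dist}_{\Lambda'}(\tilde F)$ in the interior of that ball belongs to $\tilde X$.*

**Proof.** Choose $\delta_0\le\delta/2$ such that $\|F'-A\|\le\varepsilon/32$ and $\|F-F(x^*)\|\le\tau/4$ on $B=B(x^*,\delta_0)$. Put $\theta_0=\min\{\tau/4,\varepsilon\delta_0/32\}$. Let $\Phi$ be $F$ or $\tilde F$, and let $R(x)=\mathrm{dist}_{\Lambda'}(\Phi(x))$. On $B$ we have $\|\Phi'-A\|\le\varepsilon/16$ and $r(\Phi)\le\tau/2$.

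Fix $x\in B$ and $t\in(0,1]$. Let $\bar z$ be a point of $\Lambda'$ nearest to $\Phi(x)$, and put $z_t=\bar z+t(\Phi(x)-\bar z)$. Then $r(z_t)\le2r(\Phi(x))\le\tau$. By (2.1) there is $d$ with $z_t+Ad\in\Lambda'$ and $\|d\|\le8tR(x)/\varepsilon$. If $x+d\in B$, it follows that

$$R(x+d)\le(1-t)R(x)+\frac\varepsilon{16}\|d\|\le\Big(1-\frac t2\Big)R(x).\tag{3.2}$$

For (i), start at a point of $B(x^*,\delta_0/2)$ with $R\le\theta$, and iterate (3.2) with $t=1$. The steps have total length at most $16\theta/\varepsilon=48\kappa\theta\le\delta_0/2$. So the iterates stay in $B$ and converge to a zero of $R$. Apply this with $\Phi=\tilde F$ to points of $X$, and with $\Phi=F$ to points of $\tilde X$. In the second case the limit lies in $X$ by Lemma 3.1.

For (ii), take $\Phi=\tilde F$ and an interior point $x$ with $R(x)>0$. For all small $t$, the step $d$ lowers the penalty function by at least $tR(x)(\alpha/2-8L/\varepsilon)>0$. ■

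For polyhedral sets the local reformulations can be joined together.

**Theorem 3.3** *Let $\Lambda$ be polyhedral and $X$ compact. A local error bound holds at every point of $X$ if and only if there is a polyhedral set $\hat\Lambda\subset R^n\times R^q$ such that*

*(i) $\hat\Lambda\supset U\times\Lambda$ for some open set $U\supset X$;*

*(ii) $X=\{x:(x,F(x))\in\hat\Lambda\}$;*

*(iii) the constraint $(x,F(x))\in\hat\Lambda$ satisfies the GMFCQ at every point of $X$.*

**Proof.** Sufficiency follows as in the step (iv)⇒(ii) of Theorem 3.1.

For necessity, fix $y\in X$, and let $\varepsilon$ and $\Lambda_y$ be given by Theorem 3.1 at $y$. Near $F(y)$, the polyhedral set $\Lambda_y$ is a cone with vertex $F(y)$. Hence there is a ball $Q_y$ centered at $y$ on which $F^{-1}(\Lambda_y)$ coincides with $X$, on which $\|F'-F'(y)\|\le\varepsilon/32$, and for which

$$\|F'(y)^T\lambda\|_\infty\ge\frac\varepsilon8\|\lambda\|_\infty,\qquad\langle\lambda,F(x)-F(y)\rangle=0$$

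whenever $x\in X\cap Q_y$ and $\lambda\in N_{\Lambda_y}(F(x))$.

For such $x$ and $\lambda$, suppose that $\mu=-F'(x)^T\lambda$ is normal to $Q_y$ at $x$. Then $\|\mu\|_\infty\ge\frac{3\varepsilon}{32}\|\lambda\|_\infty$. On the other hand,

$$\begin{aligned}\|\mu\|_\infty\|x-y\|&=\langle\mu,x-y\rangle=\langle\lambda,F(x)-F(y)-F'(x)(x-y)\rangle\\&\le\frac{2\varepsilon}{32}\|\lambda\|_\infty\|x-y\|.\end{aligned}$$

If $x\ne y$, these inequalities give $\lambda=0$. If $x=y$, then $\mu=0$ and again $\lambda=0$. So the constraint $(x,F(x))\in Q_y\times\Lambda_y$ satisfies the GMFCQ at all its feasible points.

Cover $X$ by the interiors of finitely many $Q_y$, and let $\hat\Lambda$ be the union of the corresponding sets $Q_y\times\Lambda_y$. Then (i) and (ii) hold. A limiting normal to a finite union of closed sets is a limiting normal to one of the sets containing the point. This gives (iii). ■

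**Example 1.** For a constant $M\ge2$, consider the MPVC in $R^2$ with

$$g=x_2-(M-1)x_1^2,\qquad G=Mx_1^2-x_2,\qquad H=x_2.$$

Its feasible set is the line $x_2=0$. Since $g+\frac{M-1}MG=x_2/M$, an error bound holds with $\kappa=M$. Pseudonormality and quasinormality fail at the origin, because $\nabla g+\nabla G=0$ there while $g,G>0$ on the curve $x_2=(M-\frac12)x_1^2$, $x_1\ne0$.

An enlargement can be written down by hand. On the space of values $(g,G,H)$, the coordinates $s_1=g+G$ and $s_2=H-g$ are constant along the range of $A$. Put $I(s)=[s_1+s_2,s_2]$ for $s_1\le0$ and $I(s)=\{s_2-Ms_1\}$ for $s_1\ge0$. Define $\Lambda'\supset\Lambda$ by

$$H\in\{0\}\cup\{\max(t,0):t\in I(s)\}.$$

The right side is Lipschitz in $s$ for the Hausdorff distance. This gives an estimate of the form (2.1), and hence the GMFCQ. At $F(x)$ we have $I(s)=\{-x_1^2\}$, so the feasible set is unchanged.

No single $\Lambda'$ works for all $M$, although $A$ and $\Lambda$ do not depend on $M$. Indeed, the modulus of metric regularity depends only on $A$ and $\Lambda'$ [10, Example 9.44], whereas the points with $g=0$ show that $\kappa\ge M-1$. So the dependence on $\kappa$ in Theorem 3.1 is necessary.

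## 4. Reformulations in Standard Form

We now ask when additional variables lead to a regular problem of a familiar type.

**Definition 4.1** *A lift of $X$ at $x^*$ is a $C^1$ constraint system in variables $(x,s)$, with feasible set $\hat X$ and a base point $\hat x^*=(x^*,s^*)\in\hat X$, such that*

*(i) $x\in X$ for every $(x,s)\in\hat X$ near $\hat x^*$;*

*(ii) there is a Lipschitz map $\sigma(x)=(x,s(x))\in\hat X$, defined for $x\in X$ near $x^*$, with $\sigma(x^*)=\hat x^*$.*

For every objective $f(x)$, the point $x^*$ is then a local minimizer over $X$ if and only if $\hat x^*$ is one over $\hat X$.

We consider an ordinary system

$$g(x)\le0,\qquad g:R^n\to R^p\ \text{ continuously differentiable},\tag{4.1}$$

in which equations are written as pairs of inequalities. After translating and dropping inactive constraints, we may assume $x^*=0$ and $g(0)=0$. Put $A=g'(0)$ and $e(x)=g(x)-Ax$. We call a $C^1$ function *flat* if it vanishes at $0$ together with its derivative. Thus $e$ is flat.

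**Theorem 4.1** *If (4.1) has a local error bound at $x^*$, then its feasible set has a lift that consists of equations and complementarity constraints and satisfies the GMFCQ at the base point.*

**Proof.** We relax the linearized constraints by the least amount that makes them consistent, as in the robust SQP method of Burke and Han [19]. With $\mathbf 1=(1,\dots,1)^T$, let

$$\rho(z)=\min\{t\ge0:Av+z\le t\mathbf 1\text{ for some }v\}.$$

Let $\Pi(w,z)$ be the Euclidean projection of $w$ onto $\{v:Av+z\le\rho(z)\mathbf 1\}$. The function $\rho$ is piecewise linear. By the optimality conditions for the projection, the graph of $\Pi$ is a finite union of convex polyhedral cones. So $\Pi$ is continuous and piecewise linear.

Each component of $\Pi$ is therefore a maximum of minima of linear functions [20]. Hence $\Pi(w,z)=T(w,z,y)$ for a linear map $T$, where

$$y_k=\max\{\ell_k,\ell_k'\},\qquad k=1,\dots,K,$$

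and $\ell_k,\ell_k'$ are linear forms in $(w,z,y_1,\dots,y_{k-1})$. Substitute $z=e(x)$ and consider, in the variables $(x,w,y)$, the system

$$x-T(w,e(x),y)=0,\qquad0\le y_k-\ell_k\ \perp\ y_k-\ell_k'\ge0,\quad k=1,\dots,K.\tag{4.2}$$

It says that $x=\Pi(w,e(x))$ and that $y$ has the values above.

If $g(x)\le0$, then $\rho(e(x))=0$ and $x=\Pi(x,e(x))$. So the choice $w=x$ gives a Lipschitz map $\sigma$.

Conversely, let $x$ be near $0$, let $\bar x$ be a nearest feasible point, and put $\eta=\max\{0,g_1(x),\dots,g_p(x)\}$. We have

$$A\bar x+e(x)=g(\bar x)+e(x)-e(\bar x)\le e(x)-e(\bar x).$$

Since $e$ is flat and $\|x-\bar x\|\le\kappa p\eta$, this gives $\rho(e(x))\le\eta/2$ near $0$. A solution of (4.2) satisfies $\eta\le\rho(e(x))$. Hence $\eta=0$, and (4.2) is a lift.

It remains to check the GMFCQ at the origin. Let $\mu$ be the multiplier of the equations and $(\gamma_k,\nu_k)$ that of the $k$-th pair. Limiting normals to the complementarity set satisfy $\gamma_k\nu_k\ge0$. As $e$ is flat, the $x$-component of the multiplier equation gives $\mu=0$. The $y_K$-component then gives $\gamma_K+\nu_K=0$, so $\gamma_K=\nu_K=0$. Repeating this for $k=K-1,\dots,1$ shows that all multipliers vanish. ■

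Recall from [4] that (4.1) is *pseudonormal* at $0$ if, for each $\lambda\ge0$ with $A^T\lambda=0$, there is no sequence $x^k\to0$ with $\langle\lambda,g(x^k)\rangle>0$. Under this condition vanishing constraints suffice. We need two auxiliary results. The first is an elementary $C^1$ version of Ilmanen's insertion lemma [21].

**Lemma 4.1** *Let $\{\varphi_i\}$ and $\{\psi_j\}$ be finite nonempty families of $C^1$ functions on an open set, with $\varphi_i\le\psi_j$ for all $i,j$. Then there is a $C^1$ function $c$ with $\max_i\varphi_i\le c\le\min_j\psi_j$.*

**Proof.** At a contact point, where $\max_i\varphi_i=\min_j\psi_j$, let $c$ be the common value. Elsewhere let $c$ be the unique root between these two values of

$$\sum_i(c-\varphi_i)^{-1}=\sum_j(\psi_j-c)^{-1}.$$

Away from contact points, the implicit function theorem shows that $c$ is $C^1$. Its gradient is the convex combination of the $\nabla\varphi_i$ and $\nabla\psi_j$ with weights proportional to $(c-\varphi_i)^{-2}$ and $(\psi_j-c)^{-2}$.

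Let $\bar x$ be a contact point, and call a function active if it equals $c$ there. For active $\varphi_i$ and $\psi_j$, the difference $\psi_j-\varphi_i$ is minimal at $\bar x$. So all active functions have the same gradient $v$ at $\bar x$. Since $c$ lies between two of them, it is differentiable at $\bar x$ with gradient $v$.

At nearby contact points, $\nabla c$ is the gradient of a function active at $\bar x$. At the other nearby points, the unnormalized weights of the active functions tend to infinity, while the remaining weights stay bounded. Hence $\nabla c(x)\to v$ as $x\to\bar x$. ■

**Lemma 4.2** *The system (4.1) is pseudonormal at $0$ if and only if, near $0$,*

$$g(x)=A(x-c(x))-\beta(x)\tag{4.3}$$

*with flat maps $c$ and $\beta$ such that $\beta\ge0$.*

**Proof.** If (4.3) holds, then $\langle\lambda,g\rangle=-\langle\lambda,\beta\rangle\le0$ for every $\lambda\ge0$ with $A^T\lambda=0$.

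Conversely, assume pseudonormality. The cone of these $\lambda$ is finitely generated. So on one neighborhood of $0$ we have $\langle\lambda,e(x)\rangle=\langle\lambda,g(x)\rangle\le0$ for all of them. By Farkas' lemma, the system $Av+e(x)\le0$ is solvable for each $x$ in this neighborhood.

Fourier-Motzkin elimination turns this system into lower and upper bounds on each $v_k$ that are linear in $e(x)$ and $v_1,\dots,v_{k-1}$. The bounds on $v_k$ are consistent whenever the earlier variables satisfy their own bounds.

Suppose that flat functions $v_1=c_1(x),\dots,v_{k-1}=c_{k-1}(x)$ have been chosen. Then the bounds on $v_k$ are flat. If both kinds of bounds occur, Lemma 4.1 gives $c_k$, which is flat because it lies between flat functions. Otherwise take

$$c_k(x)=\pm\int_0^{2\|x\|_2}\omega(t)\,dt$$

with the appropriate sign. Here $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and $\omega(\|x\|_2)$ dominates the Euclidean norms of the gradients of the bounds near $0$.

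We obtain a flat map $c$ with $Ac+e\le0$. Put $\beta=-e-Ac$. ■

**Theorem 4.2** *If (4.1) is pseudonormal at $x^*$, then its feasible set has a lift of the form (1.1) that satisfies the MPVC-generalized MFCQ at the base point.*

**Proof.** Let $c$ and $\beta$ be as in (4.3), put $w(x)=x-c(x)$, and let $A_j$ be the rows of $A$. We use a sign-conformal decomposition in the spirit of [22].

The hyperplanes $A_jd=0$ and the coordinate hyperplanes cut $R^n$ into pointed cones. Subdivide these into a simplicial fan, with rays generated by $d^1,\dots,d^K$. Each $w\in R^n$ has a unique representation $w=\sum_kt_k(w)d^k$ with $t(w)\ge0$ supported on one cone of the fan. The map $t(\cdot)$ is continuous and piecewise linear. Put $a_{jk}=\max\{A_jd^k,0\}$. No $A_j$ changes sign on a cone of the fan, so

$$\sum_ka_{jk}t_k(w)=\max\{A_jw,0\}.\tag{4.4}$$

Consider the following MPVC in the variables $(x,t,s)$:

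$$\begin{aligned}&w(x)-\sum_kt_kd^k=0;\\&\sum_ia_{ji}t_i-\beta_j(x)-s_k\le0\quad\text{for all }(j,k)\text{ with }a_{jk}>0;\\&H_k=t_k\ge0,\quad G_kH_k=s_kt_k\le0,\quad k=1,\dots,K.\end{aligned}\tag{4.5}$$

If $g(x)\le0$, then $\max\{A_jw(x),0\}\le\beta_j(x)$. By (4.4), the point $\sigma(x)=(x,t(w(x)),0)$ satisfies (4.5).

Conversely, let $(x,t,s)$ satisfy (4.5), and fix $j$. If $a_{jk}t_k>0$ for some $k$, then $s_k\le0$, so $\sum_ia_{ji}t_i\le\beta_j(x)$. Otherwise this sum is zero, and the same inequality holds because $\beta\ge0$. Therefore

$$A_jw(x)\le\sum_ia_{ji}t_i\le\beta_j(x),$$

which means $g_j(x)\le0$. So (4.5) is a lift.

Let $\mu$, $\lambda_{jk}\ge0$ and $(\nu_k,-\gamma_k)$ be multipliers at the origin as in Definition 2.1. Since $w'(0)=I$ and $\beta$ is flat, the $x$-component of the multiplier equation gives $\mu=0$. The components for $s_k$ and $t_k$ then give

$$\nu_k=\sum_j\lambda_{jk},\qquad\gamma_k=\sum_{j,i}\lambda_{ji}a_{jk}.$$

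If some $\lambda_{jk}>0$, then $\nu_k>0$ and $\gamma_k\ge\lambda_{jk}a_{jk}>0$. This contradicts $\gamma_k\nu_k=0$. Hence all multipliers vanish. ■

**Remark 4.1** *We do not know whether pseudonormality in Theorem 4.2 can be replaced by a local error bound for (4.1).*

Two examples mark the limits of these results. In both, $\pi$ denotes the projection onto the original variables.

**Example 2.** The system $-x_1^2\le x_2\le x_1^2$ is pseudonormal at the origin. Its feasible set $X$ is also described by the single vanishing constraint

$$H=x_2+x_1^2\ge0,\qquad GH=(x_2-x_1^2)(x_2+x_1^2)\le0.$$

The multiplier conditions read $\nu=\gamma$ and $\gamma\nu=0$, so the MPVC-generalized MFCQ holds.

However, no lift by ordinary constraints $\hat g\le0$, $\hat h=0$ satisfies the MFCQ. Otherwise the tangent cone of the lift would span $\ker\hat h'(\hat x^*)$. It projects into the tangent cone of $X$, which is the $x_1$-axis, so the kernel would project into that axis too. But the vectors

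$$t^{-2}\big(\sigma(t,t^2)-\sigma(t,0)\big)$$

are bounded as $t\to0$. Their cluster points lie in the kernel and project to $(0,1)$, a contradiction.

**Example 3.** Let $\varphi(\xi)=\xi_1^2+\xi_2^2-\xi_3^2$, and consider the MPVC in $(\xi,y)\in R^3\times R$ with

$$g=\varphi-y,\qquad G=y-\varphi,\qquad H=y+\varphi.$$

Its feasible set $X$ is the graph of $|\varphi|$. The residual $r(F)$ is at least $|y-|\varphi||$, so an error bound holds and Theorem 3.1 applies. We show that no lift of the form (1.1) satisfies the MPVC-generalized MFCQ at its base point over the origin.

Suppose that such a lift exists. From now on $g_i,h,G_i,H_i$ denote its constraint functions. A vanishing constraint whose two functions are not both zero at $\hat x^*$ is locally an ordinary constraint or is void. So we may assume that all constraint functions vanish at $\hat x^*$.

Let $S=\{(\xi,0):\varphi(\xi)=0,\ \xi\ne0\}$. For $a\in S$ near $0$, define the *type* of $a$ as the set of constraint functions that vanish at $\sigma(a)$. The type is locally constant on a relatively open dense subset $S_0$ of these points. To each type we attach the ordinary system consisting of

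- the equations $h=0$, and $H_i=0$ for those $H_i$ in the type;
- the inequalities $g_i\le0$ for those $g_i$ in the type;
- the inequalities $G_i\le0$ for those $i$ with $G_i$ in the type and $H_i$ not in it.

Its solutions near $\sigma(a)$ are feasible for the lift. It never contains both $G_i$ and $H_i$, so the GMFCQ implies that it satisfies the MFCQ at $\hat x^*$. Let $D(\hat x)$ be its linearized cone at $\hat x$, with all constraints treated as active.

For $a\in S_0$, difference quotients of $\sigma$ along $S$ show that each unit tangent vector of $S$ at $a$ is the projection of a vector annihilated by all gradients of the system at $\sigma(a)$. The norm of this vector is at most the Lipschitz constant of $\sigma$.

The cone $S$ has infinitely many tangent planes. Each is a limit of tangent planes along a sequence in $S_0$ that tends to $0$ and has a fixed type. Two different planes therefore share a type. They span $R^3\times\{0\}$, so for this type

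$$\pi D(\hat x^*)\supset R^3\times\{0\}.$$

By the MFCQ, the map $D$ is inner semicontinuous at $\hat x^*$. Thus, for $a=(\xi,0)$ of this type close to $0$, the $\xi$-components of the convex cone $\pi D(\sigma(a))$ fill $R^3$. The MFCQ also shows that this cone lies in the tangent cone

$$\{(v,|\langle\nabla\varphi(\xi),v\rangle|):v\in R^3\}$$

of $X$ at $a$. The two cones must then be equal, but the second is not convex. This contradiction shows that, for a general MPVC, the regular reformulation of Theorem 3.1 cannot be replaced by a lift of the form (1.1).
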